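# The price of partial information in the multi-armed bandit problem with covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandits whose expected rewards are Hölder functions of a random covariate and satisfy a margin condition. Perchet and Rigollet found that, on a cube of fixed dimension, the optimal regret has the same order as when all rewards are observed. We show that this phenomenon holds on every separable metric probability space, without any assumption on dimension, doubling or entropy. The minimax regret is bounded in terms of the minimax risk of binary classification on the same space, with constants that do not depend on the space. Consequently, the same nonparametric rates are attainable under partial and under full information. The proof hides each rare event that must be explored among independent copies of itself. As an application, we determine the minimax regret on $[0,1]^d$ for all horizons $n$, up to constants free of $d$. The average regret vanishes exactly when $n$ grows faster than every power of $d$.

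## 1. Introduction

In the multi-armed bandit problem of Robbins [20], an operator repeatedly pulls one of $K$ arms and sees the reward of that arm only. The *regret* is the expected reward lost against an oracle that always pulls the best arm. In the static problem, partial information has a price: the regret grows like $\log n$ with the horizon $n$ [14], whereas it stays bounded if all rewards are revealed.

Covariates were introduced in [23] and treated nonparametrically in [25]. Suppose that the expected rewards are $\beta$-Hölder on $[0,1]^d$ and satisfy a margin condition with parameter $\alpha$. Improving on [19], Perchet and Rigollet [17] obtained a regret of order $n^{1-\beta(1+\alpha)/(2\beta+d)}$. This is $n$ times the optimal excess risk in classification [1]. They concluded that the cost of nonparametric estimation absorbs the cost of exploration.

That conclusion comes from computing two rates separately, so it does not say why they agree, or when. They need not agree in general. Take $\sqrt n$ equally likely covariate values and gaps of constant size, and suppose that the second arm is the better one at a single unknown value. The regret is at most logarithmic under full information, but of order $\sqrt n$ under partial information; see [12, 9]. The known positive results for Hölder rewards rely on averaging over small balls. When small balls have negligible mass, as they do in high dimension, this method fails even on learnable problems.

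This paper compares the two problems directly, without computing either rate. The useful property of a Hölder class with $\beta\le1$ is that it is closed under pointwise maxima. If it contains one hidden bump, it also contains many at once, and many bumps are hard to locate even under full information. We obtain three results.

1. **A comparison on every space** (Theorem 4.1). Let $\mathcal E_m(\alpha,C_0)$ be the minimax excess risk of classification from $m$ observations, where $C_0$ is the margin constant and $\alpha\beta\le 1$. For fixed $K$, the minimax regrets under full and partial information satisfy
$$
n\,\mathcal E_n(\alpha,C_0)\le \mathcal R_n^{\rm full}\le \mathcal R_n\le C\max_{1\le m\le n}\ell^s\{1+m\,\mathcal E_m(\alpha,C\ell^sC_0)\},\qquad \ell=\log\frac{en}{m}.
$$
The constants $C$ and $s$ do not depend on the covariate space.
2. **Equality of rates** (Corollary 4.1). A polynomially growing regret rate is attainable under partial information if and only if it is attainable under full information. No logarithmic factor is lost.
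3. **The minimax regret in every dimension** (Theorem 5.1). On $[0,1]^d$, for fixed $K$ and uniformly in $n\ge3$ and $d\ge1$,
$$
\frac{\mathcal R_n}{n}\asymp
\begin{cases}
\Big(1+\dfrac{\log n}{\log(2d/\log n)}\Big)^{-\beta(1+\alpha)/2},& \log n\le d,\\[2mm]
d^{-\beta(1+\alpha)/2}\,n^{-\beta(1+\alpha)/(2\beta+d)},&\log n\ge d.
\end{cases}\tag{1.1}
$$

The scope of these results is as follows. Our margin condition counts exact ties between the two best arms, as in [16, 11], whereas that of [17] exempts them. The covariate law is known up to a density bounded above and below, as in [17]. The dependence on $K$ found there is recovered up to an arbitrarily small power of $K$. Our policy is explicit given a prior, but the worst-case guarantee comes from a minimax theorem, and we make no claim of computational efficiency.

Bandits on metric spaces were studied in [22, 18], with bounds that involve packing numbers or a polynomial lower bound on the mass of balls. Smoothness $\beta>1$ is treated in fixed dimension in [13]. Reductions to regression [8, 21] apply to general classes but do not give margin rates. The gap-dependent bounds of [9] require a small disagreement coefficient or a similar quantity. Bizeul and Klartag [2] found the high-dimensional rate of Lipschitz *regression* for the Gaussian measure, the cube and related measures, in a range of subexponential sample sizes. Projection estimators and semigroup smoothing, used in Section 5, are also their tools.

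Three further ideas are borrowed. Comparing a rare set with a union of independent copies is inspired by Gilmer's work on union-closed families [10]. The Gibbs estimator of Section 2 is standard in PAC-Bayesian analysis [5]. The passage from Bayesian to minimax regret follows [3].

## 2. Rare events in the full information problem

Let $(\mathcal X,\rho)$ be a separable metric space with a Borel probability measure $\mu$. Integrals are taken against $\mu$ unless stated otherwise. Fix $\beta\in(0,1]$, $\kappa\ge1$ and an integer $q\ge2$. Until Section 5, $C$ and $c$ denote positive constants that depend only on $(\beta,\kappa,q)$.

A function $f$ is *$L$-Hölder* if $|f(x)-f(y)|\le L\rho(x,y)^\beta$. A function $\Gamma\ge0$ has *margin* $(\alpha,C_0)$ if
$$
\mu(\Gamma\le\delta)\le C_0\delta^\alpha\qquad\text{for all }\delta>0.
$$
We always take $0\le\alpha\le1/\beta$ and $C_0\ge1$.

A *sample from* $F:\mathcal X\to[-1/2,1/2]$ consists of independent pairs $(X,Y)$, where $X\sim\mu$ and $Y$ is Bernoulli with conditional mean $1/2+F(X)$. For $m\ge0$, define
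$$
\mathcal E_m(\alpha,C_0)=\inf_{\hat h}\sup_F\ \mathbb E\int|F|\,\mathbf 1\big\{\hat h\ne\mathbf 1\{F>0\}\big\}.
$$
The infimum is over randomized classifiers based on a sample of size $m$. The supremum is over 1-Hölder $F$ such that $|F|$ has margin $(\alpha,C_0)$, and an empty supremum is zero.

We measure random variables by the Lorentz norm $\|z\|=\int_0^\infty\mathbb P(|z|>u)^{1/q}du$. It is a monotone norm, and the inequalities of Minkowski and Hölder give
$$
(\mathbb E|z|^q)^{1/q}\le\|z\|\le(\operatorname{ess\,sup}|z|)^{1-1/q}(\mathbb E|z|)^{1/q}.\tag{2.1}
$$
By Jensen's inequality, the norm computed under a conditional law has expectation at most $\|z\|$.

The goal of this section is to show that a bump present with probability $1/M$ at each point can be learned with error proportional to $1/M$.

### 2.1. Cones

Let $\tau,\Gamma:\mathcal X\to[0,1]$ be 1-Hölder, where $\Gamma$ has margin $(\alpha,C_1)$. Let $\theta\in(0,1/2]$ and $\Lambda=\int\tau$. All statements below are trivial if $\Lambda=0$, so assume $\Lambda>0$.

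Define $\delta_0$ by $C_1\delta_0^{1+\alpha}=\theta\Lambda$. A *scale* is a number $\delta\in\{\delta_0,2\delta_0,4\delta_0,\dots\}\cap(0,1]$. Put
$$
A_\delta=\{\tau\ge\Gamma,\ \delta\le\tau<2\delta\},\qquad \bar A_\delta=\{\delta/2<\tau<4\delta\}.
$$
Each point lies in at most three of the sets $\bar A_\delta$, and
$$
\sum_\delta\delta\,\mu(\bar A_\delta)\le4\Lambda,\qquad \int_{\{\Gamma\le\tau<\delta_0\}}\tau\le\theta\Lambda.\tag{2.2}
$$

Write $\langle u\rangle^\beta=\operatorname{sign}(u)|u|^\beta$ and $B=\max(\tau,\Gamma)/32$. For $\zeta\in[1/2,1]$, the *cone* over $S\subset A_\delta$ is the 1-Hölder function
$$
\psi_S(x)=\tfrac12\big\langle\zeta(\delta/8)^{1/\beta}-\rho(x,S)\big\rangle^\beta,
$$
with $\psi_\varnothing=-\infty$. On $S$ we have $\psi_S\ge\delta/32\ge\tau/64$. The cone *covers* $x$ if $\psi_S(x)>-B(x)$. In that case $u=\rho(x,S)^\beta$ satisfies $u\le\delta/8+2B(x)\le\delta/8+(2\delta+u)/16$. Therefore a covered point satisfies
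$$
\rho(x,S)^\beta<\delta/2,\qquad x\in\bar A_\delta,\qquad \psi_S(x)+B(x)\le\delta.\tag{2.3}
$$

Given sets $S_\delta\subset A_\delta$, draw $\zeta$ uniformly and let
$$
F=\max\Big(-B,\ \max_\delta\psi_{S_\delta}\Big).\tag{2.4}
$$
This function is 1-Hölder and $|F|\le1/16$. For a classifier $\hat h$ trained on a sample of size $m$ from $F$, let $E_x$ be the event that $\hat h(x)\ne\mathbf 1\{F(x)>0\}$ and $|F(x)|\ge\tau(x)/64$.

**Lemma 2.1.** *There is a classifier such that, for every choice of the sets $S_\delta$,*
$$
\sum_\delta\int_{A_\delta}\tau(x)\,\mathbb P(E_x)\le C\{\theta\Lambda+\mathcal E_m(\alpha,CC_1\theta^{-2})\}.
$$

*Proof.* Suppose $|F(x)|\le\eta$. Then either $\Gamma(x)\le32\eta$, or there is a scale with $x\in\bar A_\delta$ and
$$
\big|\zeta-(8/\delta)^{1/\beta}\rho(x,S_\delta)\big|\le(16\eta/\delta_0)^{1/\beta}.
$$
For each nonempty $S_\delta$, take the image of $\mu|_{\bar A_\delta}$ under $(8/\delta)^{1/\beta}\rho(\cdot,S_\delta)$. The sum of these measures has mass at most $4\Lambda/\delta_0$ by (2.2). Apply Lemma A.1 to it, and use $\min(u,1)\le u^{\alpha\beta}$. With probability at least $1-\theta$, for all $\eta>0$,
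$$
\mu(|F|\le\eta)\le C_1(32\eta)^\alpha+\frac{48\Lambda}{\theta\delta_0}\Big(\frac{16\eta}{\delta_0}\Big)^\alpha\le CC_1\theta^{-2}\eta^\alpha.
$$
Take a classifier whose worst-case risk for this margin constant is within $\theta\Lambda$ of the infimum. On $E_x$ we have $\tau(x)\le64|F(x)|$, and the exceptional values of $\zeta$ contribute at most $\theta\Lambda$. ∎

### 2.2. Decoys

Given a function $g$, say that a set $h$ *errs* at $x$ if $x\in h$ and $g(x)\le0$, or if $x\notin h$ and $g(x)>\tau(x)$. The next lemma describes a rare bump by a random set. Both its error and its information cost gain a factor $1/M$.

**Lemma 2.2.** *Let $M\ge1$. Let $g$ be a random 1-Hölder function with finitely many possible values, such that $\mathbb P(g(x)>0)\le1/M$ for all $x$. There exist measurable families $(h_{\delta,\omega})_{\omega\in\Omega}$ of subsets of $A_\delta$, and probability measures $\nu$ and $\nu_{\delta,g}$ on $\Omega$, such that*
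$$
\sum_\delta\frac1\delta\,\mathbb E\,\mathrm{KL}(\nu_{\delta,g},\nu)\le Cm\log(M/\theta)\frac{\Lambda}{M}.\tag{2.5}
$$
*Moreover, the set $h=\bigcup_\delta h_{\delta,\omega_\delta}$, where $\omega_\delta\sim\nu_{\delta,g}$, satisfies*
$$
\int_{\{\tau\ge\Gamma\}}\tau(x)\,\mathbb P(h\text{ errs at }x)\le\frac CM\{\theta\Lambda+\mathcal E_m(\alpha,CC_1\theta^{-2})\}.\tag{2.6}
$$

*Proof.* Let $S_\delta(g)=A_\delta\cap\{g>\tau\}$. By (2.3), the cone over this set covers only points of $\bar A_\delta\cap\{g>0\}$.

A *blank run* is the following experiment. Independently for each scale, draw a Poisson number, with mean $M/100$, of independent copies $g'$ of $g$. Call them *decoys*, and let $S_\delta$ be the union of their sets $S_\delta(g')$. Then form (2.4) and train the classifier of Lemma 2.1. A *$(\delta,g)$-run* is the same experiment with $g$ added to the decoys of scale $\delta$. Denote the two laws by $\mathbb P_0$ and $\mathbb P_{\delta,g}$.

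Let $\ell=\lceil18\log(M/\theta)\rceil$. Let $\nu$ and $\nu_{\delta,g}$ be the laws of the samples and classifier seeds in $\ell$ independent blank runs and $(\delta,g)$-runs, respectively. For fixed decoys and $\zeta$, adding $g$ changes $F$ by at most $\delta$, and only on $\bar A_\delta\cap\{g>0\}$. Hence
$$
\mathrm{KL}(\nu_{\delta,g},\nu)\le C\ell m\delta^2\mu(\bar A_\delta\cap\{g>0\}),
$$
and (2.5) follows from (2.2).

Fix $x\in A_\delta$. Call a value of $g$ *bad* if $\mathbb P_{\delta,g}(E_x)>1/4$, and set $\lambda(x)=(M/100)\,\mathbb P(g\text{ is bad})$. In a blank run, the number $Z$ of bad decoys of scale $\delta$ is Poisson with mean $\lambda=\lambda(x)$. Mecke's formula [15, Theorem 4.1] gives
$$
\mathbb E_0[Z\mathbf 1_{E_x}]=\frac M{100}\,\mathbb E\big[\mathbf 1\{g\text{ is bad}\}\,\mathbb P_{\delta,g}(E_x)\big]\ge\lambda/4.
$$
Since $\mathbb E_0Z^2=\lambda+\lambda^2$, the Cauchy–Schwarz inequality yields
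$$
\min(1,\lambda(x))\le32\,\mathbb P_0(E_x).\tag{2.7}
$$

Let $h_{\delta,\omega}$ consist of the points $x\in A_\delta$ such that $\lambda(x)\le1$ and more than half of the $\ell$ classifiers output 1.

If $\lambda(x)>1$, an error requires $g(x)>0$. Its probability is at most $1/M\le32\,\mathbb P_0(E_x)/M$.

If $\lambda(x)\le1$, then $g$ is bad with probability at most $3200\,\mathbb P_0(E_x)/M$. Suppose that $g$ is not bad.

- If $g(x)>\tau(x)$, every $(\delta,g)$-run has $F(x)\ge\tau(x)/64$.
- If $g(x)\le0$, a run has $F(x)=-B(x)\le-\tau(x)/32$ unless the cone of some decoy covers $x$. That has probability at most $3/100$.

In both cases each vote is wrong with probability less than $1/3$. By Hoeffding's inequality the majority fails with probability at most $e^{-\ell/18}\le\theta/M$.

Thus $\mathbb P(h\text{ errs at }x)\le C(\theta+\mathbb P_0(E_x))/M$ on each $A_\delta$. Elsewhere this probability is at most $1/M$. Lemma 2.1 and (2.2) give (2.6). ∎

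### 2.3. Estimation from noisy observations

Consider a random *state* with finitely many values and a known law. It determines:

- a probability measure $P_X$ with $\kappa^{-1}\le dP_X/d\mu\le\kappa$;
- a 1-Hölder function $g$, with $\mathbb P(g(x)>0)\le1/M$ for all $x$;
- a measurable set $A\subset\{\tau\ge\Gamma\}$.

We observe $A$ and $N$ triples $(X_t,O_t,O_tZ_t)$ that are i.i.d. given the state. Here $X_t\sim P_X$, and $O_t$ is Bernoulli with conditional mean $p\mathbf 1_A(X_t)$ for some $p>0$. Also $|Z_t|\le1$ and $\mathbb E[Z_t\mid X_t,O_t=1]=g(X_t)$. The target is $\phi=\min(g_+,\tau)$.

**Lemma 2.3.** *Assume that $1/\theta$ is an integer, that $Np\ge m\log(M/\theta)$, and that for every $x$,*
$$
\big\|(|g(x)|-\tau(x)/\theta)_+\mathbf 1_A(x)\big\|\le M^{-1/q}\tau(x)/\theta.\tag{2.8}
$$
*Then there is an estimator $0\le\hat\phi\le\tau$ such that*
$$
\mathbb E\int_A|\hat\phi-\phi|\le\frac CM(\theta\Lambda+\theta^{-7}\mathcal E),\qquad\text{where }\mathcal E=\mathcal E_m(\alpha,CC_1\theta^{-12-2/\beta}).
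$$

*Proof.* For $b\in[0,1]$, let $g_b=g-b\tau$ and
$$
\mathcal L_b(h)=\int_A\{(g_b)_+-g_b\mathbf 1_h\}\,dP_X.
$$
Fix $b\le1-\theta^2$ and put $b'=b+\theta^2$.

*Step 1.* Apply Lemma 2.2 with $(g_{b'}/2,\ \theta^2\tau/2,\ \theta^2\Gamma/2,\ \theta^6)$ in place of $(g,\tau,\Gamma,\theta)$. The scales and sets below refer to this application. With $y(x)=M\,\mathbb P(h\text{ errs at }x)$, we obtain
$$
\int_{\{\tau\ge\Gamma\}}\tau y\le C(\theta^6\Lambda+\theta^{-2}\mathcal E).
$$
Where $h$ does not err, the integrand of $\mathcal L_{b'}(h)$ is at most $\theta^2\tau\mathbf 1\{g>0\}$. Where it errs, the integrand is at most $2\tau/\theta+(|g|-\tau/\theta)_+$. By (2.1), (2.8) and Hölder's inequality, its expectation on $\{x\in A\}$ is at most
$$
\frac\tau M\Big(\theta^2+\frac{2y+y^{1-1/q}}\theta\Big)\le\frac\tau M(2\theta^2+4\theta^{-4}y).
$$
Here we used $y^{1-1/q}\le y+\sqrt y\le\theta^3+2\theta^{-3}y$. It follows that
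$$
\mathbb E\,\mathcal L_{b'}(h)\le\frac CM(\theta^2\Lambda+\theta^{-6}\mathcal E).\tag{2.9}
$$

*Step 2.* The set $h$ depends on $g$, so we now imitate it from the data. For each scale, put
$$
H(\omega)=\frac\delta2\sum_{t=1}^NO_t\big(Z_t-b'\tau(X_t)\big)\mathbf 1\{X_t\in h_{\delta,\omega}\}.
$$
Draw $\hat\omega_\delta$ with density proportional to $e^H$ with respect to $\nu$, and let $\hat h_b=\bigcup_\delta h_{\delta,\hat\omega_\delta}$.

Condition on the state. Using $e^u\le1+u+u^2$ for $|u|\le1$, and $2\delta\le\theta^2\tau$ on $A_\delta$, we find
$$
\log\mathbb Ee^{H(\omega)}\le\Xi(\omega):=\frac{Np\delta}2\int_{A\cap h_{\delta,\omega}}g_b\,dP_X.
$$
By Jensen's inequality,
$$
\log\int e^Hd\nu-\mathbb E[\Xi(\hat\omega_\delta)\mid\text{data}]\le\log\int e^{H-\Xi}d\nu,
$$
and the right-hand side has nonpositive expectation. The variational formula for relative entropy gives $\log\int e^Hd\nu\ge\int H\,d\nu'-\mathrm{KL}(\nu',\nu)$ for every $\nu'$. Take for $\nu'$ the law of $\omega_\delta$ from Step 1. Divide by $Np\delta/2$, sum over the scales and average over the state. By (2.5),
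$$
\mathbb E\int_{A\cap\hat h_b}g_b\,dP_X\ge\mathbb E\int_{A\cap h}g_{b'}\,dP_X-\frac{C\theta^2\Lambda}M.
$$
Since $(g_b)_+-(g_{b'})_+\le\theta^2\tau\mathbf 1\{g>0\}$, the bound (2.9) also holds for $\mathbb E\,\mathcal L_b(\hat h_b)$, with a larger $C$.

*Step 3.* Let $b$ range over the $1/\theta$ values $\theta/2,3\theta/2,\dots,1-\theta/2$, and set $\hat\phi=\theta\tau\sum_b\mathbf 1_{\hat h_b}$. We have
$$
\phi=\sum_b\min\{(g_b+\theta\tau/2)_+,\theta\tau\}.
$$
The term of index $b$ equals $\theta\tau\mathbf 1\{g_b>0\}$ unless $|g_b|<\theta\tau/2$. The latter happens for at most one $b$, and only if $g>0$. Therefore
$$
|\hat\phi-\phi|\le\theta\tau\mathbf 1\{g>0\}+2\sum_b\{(g_b)_+-g_b\mathbf 1_{\hat h_b}\}.
$$
Integrate over $A$ and apply Step 2. ∎

## 3. Bandit with covariates

### 3.1. Machine and game

A *machine* generates independent vectors $(X_t,Y_t^{(1)},\dots,Y_t^{(K)})$, where $K\ge2$. The covariates have a common unknown law $P_X$ with $\kappa^{-1}\le dP_X/d\mu\le\kappa$. The rewards lie in $[0,1]$ and satisfy $\mathbb E[Y_t^{(a)}\mid X_t]=f^{(a)}(X_t)$.

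At time $t$, a possibly randomized policy sees $X_t$, pulls an arm $\pi_t$ and observes $Y_t^{(\pi_t)}$. With $f^\star=\max_af^{(a)}$, its regret is
$$
R_n(\pi)=\mathbb E\sum_{t=1}^n\big(f^\star(X_t)-f^{(\pi_t)}(X_t)\big).
$$
Under *full information*, the policy observes all $K$ rewards after each pull.

Our policy replaces each observed reward $Y$ by a Bernoulli variable with mean $Y$. For upper bounds, we may therefore assume that rewards are binary and identify a machine with the pair $(P_X,f)$.

### 3.2. Smoothness and margin conditions

Let $\Delta(x)$ be the difference between the two largest values among $f^{(1)}(x),\dots,f^{(K)}(x)$, counted with multiplicity. The class $\mathcal M(\alpha,C_0)$ consists of the machines such that every $f^{(a)}$ is 1-Hölder and $\Delta$ has margin $(\alpha,C_0)$. Other Hölder constants are obtained by rescaling $\rho$. We write $\mathcal R_n(\alpha,C_0)$ and $\mathcal R_n^{\rm full}(\alpha,C_0)$ for the two minimax regrets over this class.

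On a cube, the range $\alpha\beta\le1$ contains every problem in which the best arm depends on the covariate. Indeed, if different arms are strictly best on two small balls, then $\Delta$ vanishes somewhere on each segment joining them. Fubini's theorem then shows that $\mu(\Delta\le\delta)$ is at least of order $\delta^{1/\beta}$.

**Proposition 3.1.** *For all $n$, we have $\mathcal R_n(\alpha,C_0)\ge\mathcal R_n^{\rm full}(\alpha,C_0)\ge n\,\mathcal E_n(\alpha,C_0)$.*

*Proof.* Given $F$, take $P_X=\mu$, let arm 1 pay the label, let arm 2 pay $1/2$, and let all other arms pay 0. Then $\Delta=|F|$. Choose $t$ uniformly in $\{1,\dots,n\}$ and feed $t-1$ observations to a full information policy. Classify $x$ as 1 if the policy would now pull arm 1 at $x$. The excess risk is at most $R_n/n$. ∎

### 3.3. Slicing of the posterior

In place of a partition of the covariate space, we use a decomposition of the current uncertainty by quantiles.

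Fix a finitely supported law on machines with 1-Hölder rewards. Fix also 1-Hölder functions $0\le T_a\le D_a\le1$. The *tolerance* $T_a$ is an error on arm $a$ that we accept, and $D_a$ will be proportional to the estimated gap of that arm.

Let $\sigma$ be an independent uniform sign. The *center* $c_a(x)$ is the smallest median of $f^{(a)}(x)+\sigma T_a(x)$. Quantiles of a random $L$-Hölder function are $L$-Hölder, so $c_a$ is 2-Hölder. Now let the arm $a$ also be uniform and independent, and define
$$
g=\sigma(f^{(a)}-c_a)-T_a,\qquad z=g_+,\qquad V(x)=\|z(x)\|.
$$
Then $g$ is 4-Hölder and $0\le z\le1$. We call $V$ the *potential*.

The centers are nearly optimal: for all deterministic $y_1,\dots,y_K$,
$$
V\le2\big\|(|f^{(a)}-y_a|-T_a)_+\big\|.\tag{3.1}
$$
To prove this, fix an arm and drop its index. It suffices to show that $\mathbb P(f-c-T>2u)\le\mathbb P(|f-y|-T>u)$ for $u>0$, the other sign being symmetric. This is clear if $y\le c+u$. Otherwise, the median property gives
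$$
\mathbb P(f-T>c)\le\mathbb P(f+T\le c)\le\mathbb P(y-f-T>u).
$$

Let $Q_i(x)=\min\{u\ge0:\mathbb P(z(x)>u)\le2^{-i}\}$, so that $Q_0=0$. For $i\ge1$, define the *$i$th slice* $\phi_i$ by
$$
\tau_i=Q_i-Q_{i-1},\qquad g_i=g-Q_{i-1},\qquad\phi_i=\min((g_i)_+,\tau_i).
$$
The functions $\tau_i$ and $g_i$ are 8-Hölder, and only finitely many $\tau_i$ are nonzero. Since $\mathbb P(z>u)>2^{-i}$ for $0\le u<Q_i$, we have
$$
z=\sum_i\phi_i,\qquad\mathbb P(g_i>0)\le2^{1-i},\qquad\sum_i2^{-i/q}\tau_i\le V,\qquad Q_i\le2^{i/q}V.\tag{3.2}
$$

Let $1/\vartheta\ge2$ be an integer and $\vartheta_i=\vartheta/i^2$. Define
$$
A_{i,a}=\{\tau_i>\vartheta_i(D_a+2^{i/q}V)\},\qquad p_a=\max_i\vartheta_i2^{-i/q}\mathbf 1_{A_{i,a}}.
$$
A *stage* with parameters $(N,\vartheta)$ lasts $KN$ rounds. In each round it draws an arm $a$ uniformly and *explores* it, that is, pulls it, with probability $p_a(X_t)$. Otherwise it pulls a default arm, given by a fixed function of $X_t$. By (3.2),
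$$
p_aD_a\le V.\tag{3.3}
$$
Thus the potential bounds the cost of exploration. The next result shows that exploration contracts the potential.

**Proposition 3.2.** *Let $V'$ be the potential of the posterior at the end of the stage, for the tolerances $T_a+4\vartheta D_a$. For every 1-Hölder $\Gamma:\mathcal X\to[0,1]$ with margin $(\alpha,C_1)$,*
$$
\mathbb E\int V'\le C\vartheta\int\Big\{V+\max_a(\Gamma-D_a)_+\Big\}+C\sum_{i\ge1}2^{-i/q}\vartheta_i^{-s_0}\,\mathcal E_{m_i}(\alpha,C\vartheta_i^{-s_0}C_1),
$$
*where $s_0=q(12+3/\beta)$ and $m_i=\lfloor N2^{-i/q}\vartheta_i^2/q\rfloor$.*

*Proof.* Fix $i$. We apply Lemma 2.3 to $(g_i/8,\tau_i/8,\vartheta_i\Gamma/8)$. The state is the machine together with $(a,\sigma)$, and
$$
A=A_{i,a}\cap\{\tau_i\ge\vartheta_i\Gamma\},\qquad M=2^{i-1},\qquad\theta=\vartheta_i^q\le\vartheta_i/2.
$$
Thin the explorations of arm $a$ so that each round is kept with conditional probability $p\mathbf 1_A(X_t)$, where $p=\vartheta_i2^{-i/q}/K$. In a kept round with reward $Y_t$, use
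$$
Z_t=\{\sigma(Y_t-c_a(X_t))-T_a(X_t)-Q_{i-1}(X_t)\}/8.
$$
Since $\log(M/\theta)\le q/\vartheta_i$, we have $KNp\ge m_i\log(M/\theta)$.

To check (2.8), let $\bar z$ denote $z$ with the sign $\sigma$ reversed. For $x\in A_{i,a}$,
$$
|g_i|\le z+\bar z+2T_a+Q_{i-1}\le z+\bar z+\tau_i/\theta,\qquad\|z+\bar z\|\le2V\le M^{-1/q}\tau_i/\theta.
$$

Run the estimator of the lemma for each value of $(a,\sigma)$, multiply it by 8, and set it to zero outside $A$. Call the result $\hat\phi_{i,a,\sigma}$, or $\hat\phi_i$ when $(a,\sigma)$ is random. Put
$$
y_a=c_a+\sum_i(\hat\phi_{i,a,+}-\hat\phi_{i,a,-}),\qquad e_i=(|\hat\phi_i-\phi_i|-\vartheta_iD_a)_+.
$$
Since $2\sum_i\vartheta_i\le4\vartheta$, the quantity $(|f^{(a)}-y_a|-T_a-4\vartheta D_a)_+$ is at most the sum of the $e_i$ over $i$ and both signs. The auxiliary randomness in $y_a$ does not change the posterior. Applying (3.1) under the posterior, then Jensen's inequality and the triangle inequality, gives
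$$
\mathbb EV'\le4\sum_i\|e_i\|.
$$

We split $e_i$ into three parts.

- Outside $A_{i,a}$, it is at most $\vartheta_i2^{i/q}V\mathbf 1\{g_i>0\}$, whose norm is at most $2\vartheta_iV$.
- On $A_{i,a}\setminus A$, it is at most $\vartheta_i\max_a(\Gamma-D_a)_+$.
- On $A$, (2.1) and the weighted arithmetic–geometric mean inequality give
$$
\|e_i\mathbf 1_A\|\le M^{-1/q}\vartheta_i\big\{\tau_i+\theta^{-1}M\,\mathbb E[|\hat\phi_i-\phi_i|\mathbf 1_A]\big\}.
$$

By Lemma 2.3, the integral of the last bound is at most
$$
C2^{-i/q}\Big\{\vartheta_i\int\tau_i+\theta^{-8}\mathcal E_{m_i}(\alpha,CC_1\theta^{-12-3/\beta})\Big\}.
$$
Sum over $i$ and use (3.2). ∎

## 4. Quantile Sliced Exploration

For $v\in[0,1]^K$, write $d_a(v)=|v_a-\max_{b\ne a}v_b|$. Thus $d_a(f)$ equals $\Delta$ for a best arm and $f^\star-f^{(a)}$ for the others. Put $\bar K=(2K)^{1/q}$. Choose an integer $1/\vartheta_0\ge32$ such that $C\vartheta_0\le1/16$, where $C$ is the constant of Proposition 3.2.

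> **Policy 1. Quantile Sliced Exploration (QSE)**
>
> **Input:** a finitely supported prior on machines. Set $\hat f\leftarrow0$.
>
> For each epoch $k=1,2,\dots$:
> 1. Set $D_a\leftarrow d_a(\hat f)/(4\bar K)$ and $T_a\leftarrow0$. The default arm at $x$ maximizes $\hat f^{(a)}(x)$.
> 2. For $j=k,k-1,\dots,1$, play a stage with $N=2^{k-j}$ and $\vartheta=\vartheta_0/j^2$. After the stage, update the posterior and set $T_a\leftarrow T_a+4\vartheta D_a$.
> 3. Let $\hat f^{(a)}$ be the center $c_a$ for the current posterior and tolerance, clipped to $[0,1]$.

The estimates $\hat f^{(a)}$ are 2-Hölder. Hence $D_a$ is 1-Hölder, and so is its multiple $T_a\le8\vartheta_0D_a$. The policy does not use the margin parameters. The classifier, the decoys and the Gibbs estimator appear only in its analysis.

**Theorem 4.1.** *There are constants $C$ and $s$, depending only on $(\beta,\kappa,q)$, with the following property. For every separable metric probability space and all $n\ge K\ge2$, there is a policy $\pi$ such that, simultaneously for all $\alpha\in[0,1/\beta]$, all $C_0\ge1$ and all machines in $\mathcal M(\alpha,C_0)$,*
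$$
R_n(\pi)\le CK^{1+1/q}\,\Psi,\qquad\Psi=\max_{1\le m\le n/K}\ell_m^s\big\{1+m\,\mathcal E_m(\alpha,C\ell_m^sK^{\alpha/q}C_0)\big\},
$$
*where $\ell_m=\log(en/(Km))$.*

Some logarithmic term is necessary. If $\mathcal X$ is a single point and $\alpha>0$, the full information regret is bounded. The bandit regret is of order $\log n$ for large enough $C_0$, even when the gap is known [4].

The logarithms disappear as soon as the regret grows polynomially. Call $r:\mathbb N\to(0,1]$ a *nonparametric rate* if $r(1)=1$ and $m^\gamma r(m)$ is nondecreasing for some $\gamma<1$. For fixed $K$ and $\alpha$, call it *attainable* if there are $C',p\ge0$ such that the minimax regret is at most $C'C_0^p\,n\,r(n)$ for all $n$ and all $C_0\ge1$.

**Corollary 4.1.** *On every separable metric probability space, a nonparametric rate is attainable under partial information if and only if it is attainable under full information. The exponent $p$ is unchanged, and the new constant depends only on $(C',p,\gamma,\beta,\kappa,K)$.*

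*Proof.* One direction is trivial. If $r$ is attainable under full information, Proposition 3.1 gives $\mathcal E_m(\alpha,C_0)\le C'C_0^pr(m)$. For $m\le n$ we have $1\le m\,r(m)\le(m/n)^{1-\gamma}n\,r(n)$. The factor $(m/n)^{1-\gamma}$ absorbs every power of $\ell_m$, so Theorem 4.1 with $q=2$ gives the claim. For $n<K$ the regret is at most $K$. ∎

*Proof of Theorem 4.1.* Consider a finitely supported prior on triples formed by $\alpha$, $C_0$ and a machine in $\mathcal M(\alpha,C_0)$. By Lemma A.2, it suffices to bound the Bayes regret of QSE by $CK^{1+1/q}\,\mathbb E\Psi$. Let $k_0$ be the smallest integer with $K2^{k_0-1}\ge n$. The first $k_0$ epochs cover the horizon, and $2^{k_0}\le4n/K$.

*First part: Regret in one epoch.* Fix the epoch $k$. Measure the error of its initial estimate by
$$
u=\max_a\big(|\hat f^{(a)}-f^{(a)}|-d_a(f)/4\big)_+,\qquad U_k=\mathbb E\int u.
$$
Fix a covariate and a best arm $*$. Then $|\hat f^{(*)}-f^\star|\le\Delta/4+u$, and for $b\ne*$,
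$$
f^\star-\tfrac54d_b(f)-u\le\hat f^{(b)}\le f^\star-\tfrac34d_b(f)+u.
$$
Recall that $\min_{b\neq *} d_b(f)=\Delta$. It follows that $\max_{b\ne a}\hat f^{(b)}$ is within $\Delta/4+u$ of $\max_{b\ne a}f^{(b)}$ for every $a$. Hence
$$
|d_a(\hat f)-d_a(f)|\le d_a(f)/2+2u.\tag{4.1}
$$
The same inequalities show that $\hat f^{(b)}\ge\hat f^{(*)}$ implies $d_b(f)\le4u$. So the default arm loses at most $4u$. By (4.1), exploring arm $a$ loses at most $8\bar KD_a+4u$. In view of (3.3), the expected loss of a round at a given covariate is at most $4u+8\bar KV$.

Let $v_j=\bar K\,\mathbb E\int V$ at the start of stage $j$, and let $v_0$ be this quantity at the end of the epoch. Put $\Sigma_k=\sum_{j=0}^k2^{k-j}v_j$. The Bayes regret of the epoch is at most
$$
8\kappa K\,(2^kU_k+\Sigma_k).\tag{4.2}
$$

*Second part: Contraction.* For each atom of the prior, the function $\Gamma=\Delta/(8\bar K)$ is 1-Hölder and has margin $(\alpha,(8\bar K)^\alpha C_0)$. By (4.1), $(\Gamma-D_a)_+\le u/\bar K$.

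Condition on the past at the start of stage $j$. Apply Proposition 3.2 once with the function $\Gamma$ of each atom, and average these inequalities with the posterior weights. Their left-hand sides are all equal. Taking expectations gives
$$
v_{j-1}\le(v_j+U_k)/16+\bar K\,\mathbb Ee_{k,j},\tag{4.3}
$$
where, with $m=m(i,j,k)=\lfloor\vartheta_0^2q^{-1}2^{k-j-i/q}(ij)^{-4}\rfloor$,
$$
e_{k,j}=C\sum_{i\ge1}2^{-i/q}(ij)^{2s_0}\,\mathcal E_m\big(\alpha,C(ij)^{2s_0}K^{\alpha/q}C_0\big).
$$
Put $w_k=\bar K(1+2\sum_{j=1}^k2^{k-j}\mathbb Ee_{k,j})$. Multiply (4.3) by $2^{k-j+1}$, sum over $j$ and use $v_k\le\bar K$. This gives $\Sigma_k\le(\Sigma_k+2^kU_k)/8+w_k$, that is,
$$
\Sigma_k\le(2^kU_k+8w_k)/7.\tag{4.4}
$$

At the end of the epoch, (4.1) gives $T_a\le8\vartheta_0D_a\le d_a(f)/4+u/8$. The next value of $u$ is therefore at most $u/8+\max_{a,\sigma}z$. By (2.1), the posterior mean of this maximum is at most $(2K\,\mathbb Ez^q)^{1/q}\le\bar KV$. Thus $U_{k+1}\le U_k/8+v_0$. Since $2^kv_0\le\Sigma_k$, (4.4) implies
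$$
2^{k+1}U_{k+1}\le\tfrac{15}{28}\,2^kU_k+3w_k.
$$
Sum over $k$ and use $U_1\le1$. With (4.2) and (4.4), this bounds the Bayes regret by $CK\sum_{k\le k_0}w_k$.

*Third part: Summing the classification risks.* Take $s=4s_0+12$. It remains to show that, for each $(\alpha,C_0)$,
$$
k_0+\sum_{k\le k_0}\sum_{j\le k}2^{k-j}e_{k,j}\le C\Psi.
$$
Expand the sum into terms indexed by $(i,j,k)$.

Suppose that $m\ge1$. Then $m\le n/K$, and
$$
\ell_m\ge c(i+j+k_0-k),\qquad 2^{k-j-i/q}\le C(ij)^4m.
$$
The term is therefore at most
$$
C\ell_m^{4s_0+8}\,m\,\mathcal E_m(\alpha,C\ell_m^{4s_0}K^{\alpha/q}C_0)\le C(i+j+k_0-k)^{-4}\,\Psi.
$$
These bounds sum to at most $C\Psi$.

Suppose that $m=0$. Since $\mathcal E_0\le1$, the term is at most $C(ij)^{2s_0}\min\{(ij)^4,2^{k_0-i/q}\}$. Splitting at $i=2qk_0$ shows that these terms sum to at most $Ck_0^{4s_0+11}$. Finally, $k_0\le C\ell_1$ and $\ell_1^s\le\Psi$. ∎

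## 5. Minimax regret in every dimension

Let $\mathcal X=\prod_{i=1}^d[0,l_i]$ with $1=l_1\ge\dots\ge l_d>0$, and let $\mu$ be uniform. The rewards are $L$-Hölder for the Euclidean norm $|\cdot|$, so that $\rho(x,y)=L^{1/\beta}|x-y|$. Constants may now also depend on $L$. Define
$$
\mathcal N(J)=\#\Big\{k\in\mathbb Z^d:\sum_ik_i^2/l_i^2\le J^2\Big\}.
$$
Let $J_m$ be the largest integer $J\ge1$ such that $J^{2\beta}\mathcal N(J)\le m$, or 1 if there is none. Put $\varepsilon_m=J_m^{-\beta}$.

For integers $\lambda,J\ge1$, the injection $(k,u)\mapsto\lambda k+(u,0,\dots,0)$, with $0\le u<\lambda$, shows that $\mathcal N(2\lambda J)\ge\lambda\,\mathcal N(J)$. Taking $J=J_m+1$ and $\lambda=\lceil(n/m)^{1/(2\beta+1)}\rceil$ gives
$$
J_n\le8(n/m)^{1/(2\beta+1)}J_m\qquad\text{for }1\le m\le n.\tag{5.1}
$$

**Theorem 5.1.** *Let $0\le\alpha\le1/\beta$, $\eta>0$, $n\ge K$ and $C_0\ge C_*$, where $C_*$ depends only on $(\beta,L)$. Then*
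$$
c\,n\,\varepsilon_n^{1+\alpha}\le\mathcal R_n^{\rm full}(\alpha,C_0)\le\mathcal R_n(\alpha,C_0)\le CK^\eta\,n\,\varepsilon_{\lfloor n/K\rfloor}^{1+\alpha},
$$
*where $c$ and $C$ depend only on $(\beta,L,\kappa,C_0,\eta)$.*

By (5.1), both regrets are of order $n\varepsilon_n^{1+\alpha}$ for fixed $K$, uniformly over all boxes of all dimensions.

For the unit cube,
$$
(2d/J^2)^{J^2}\le\mathcal N(J)\le(9d/J^2)^{J^2}\quad(J^2\le d),\qquad(J/\sqrt d)^d\le\mathcal N(J)\le(7J/\sqrt d)^d\quad(J^2\ge d).
$$
The first pair follows from $2^{J^2}\binom d{J^2}\le\mathcal N(J)\le\binom{2d+J^2}{J^2}$. The second follows by counting the points of an inscribed cube, and by comparing with the volume of the ball of radius $J+\sqrt d/2$. Solving for $J_n$ gives (1.1). In particular, $\mathcal R_n/n\to0$ if and only if $\log n/\log(2d)\to\infty$. By contrast, the fixed-dimension rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ tends to zero only when $\log n/d\to\infty$.

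*Proof of Theorem 5.1. First part: Upper bound.* The proof of Theorem 4.1 uses three facts about $\mathcal E_m$: it is at most 1, it is nondecreasing in the margin constant, and it satisfies Lemma 2.1. We show that Lemma 2.1 also holds for
$$
\tilde{\mathcal E}_m(\alpha,C_0)=\min(1,C_0\varepsilon_m)^{1+\alpha}.
$$

Use the notation of Section 2.1. By the margin of $\Gamma$, the scales $\delta<\varepsilon_m/\theta$ contribute at most
$$
\min\{1,C_1(2\varepsilon_m/\theta)^{1+\alpha}\}\le\tilde{\mathcal E}_m(\alpha,2C_1\theta^{-2}).
$$
Now fix a scale $\delta\ge\varepsilon_m/\theta$. Then $J=J_m>1$, so $\mathcal N(J)\le m\varepsilon_m^2$.

Let $\chi:\mathbb R\to[0,1]$ be $(2/\delta)$-Lipschitz, equal to 1 on $[\delta,2\delta]$ and to 0 outside $(\delta/2,4\delta)$. By (2.3), $0\le F+B\le2\tau$. Hence $G=(F+B)\chi(\tau)$ is $C$-Hölder and vanishes outside $\bar A_\delta$. For $C$ large enough, the function
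$$
G'(x)=\inf_y\{G(y)+CJ^{1-\beta}|x-y|\}
$$
is $CJ^{1-\beta}$-Lipschitz and satisfies $0\le G'\le G\le G'+CJ^{-\beta}$. Both $G'$ and its gradient vanish almost everywhere outside $\bar A_\delta$.

Let $P$ be the orthogonal projection in $L^2(\mu)$ on the functions $\prod_i\cos(\pi k_ix_i/l_i)$ with $\sum_ik_i^2/l_i^2\le J^2$. By Parseval's identity,
$$
\|G-PG\|_{L^2}\le\|G-G'\|_{L^2}+\frac{\|\nabla G'\|_{L^2}}{\pi J}\le C\varepsilon_m\,\mu(\bar A_\delta)^{1/2}.
$$
The variable $(Y-1/2+B(X))\chi(\tau(X))$ is bounded by 1 and has conditional mean $G(X)$. Its empirical coefficients give an unbiased estimator $\hat G$ of $PG$. The squares of the normalized basis functions sum to at most $\mathcal N(J)$, so the variance of $\hat G(x)$ is at most $\mathcal N(J)/m\le\varepsilon_m^2$ at every point.

On $A_\delta$, use the classifier $\mathbf 1\{\hat G>B\}$. The event $E_x$ implies $|\hat G(x)-G(x)|\ge\delta/64$. By Markov's inequality,
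$$
\int_{A_\delta}\tau(x)\,\mathbb P(E_x)\le C\delta(\varepsilon_m/\delta)^2\mu(\bar A_\delta)\le C\theta^2\delta\,\mu(\bar A_\delta).
$$
These terms sum to at most $C\theta\Lambda$ by (2.2). So Theorem 4.1 holds with $\tilde{\mathcal E}$.

Let $n'=\lfloor n/K\rfloor$ and $\gamma=(\beta+1)/(2\beta+1)<1$. By (5.1), $\varepsilon_1=1$ and $\alpha\beta\le1$,
$$
c\le m\,\varepsilon_m^{1+\alpha}\le C(m/n')^{1-\gamma}\,n'\varepsilon_{n'}^{1+\alpha}\qquad\text{for }1\le m\le n'.
$$
Hence $\Psi\le C(K^{\alpha/q}C_0)^{1+\alpha}n'\varepsilon_{n'}^{1+\alpha}$. Taking $q$ large enough proves the upper bound.

*Second part: Lower bound.* By Proposition 3.1, it suffices to bound $\mathcal E_n$ from below. Let $J=2\lambda J_n$ for an integer $\lambda$ chosen later, so that $J^{2\beta}\mathcal N(J)\ge\lambda^{2\beta}n$. Put $w=J^{-\alpha\beta}\in[1/J,1]$, and consider the slab $S=\{x_1\le w\}$.

Take the frequencies $\xi=(k_1/w,k_2/l_2,\dots,k_d/l_d)$, where $k\in\mathbb Z^d$, $|k_1|\le wJ$ and $\sum_{i\ge2}k_i^2/l_i^2\le J^2$. Their number $N$ is at least $w\,\mathcal N(J)/3$. With independent standard normal coefficients $\gamma_\xi$, define on $\mathbb R^d$
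$$
G(x)=N^{-1/2}\sum_\xi\gamma_\xi\{\cos(2\pi\xi\cdot x)+\sin(2\pi\xi\cdot x)\}.
$$
The functions in braces are orthonormal for the uniform law on $S$. The covariance of $G$ is $N^{-1}\sum_\xi\cos(2\pi\xi\cdot(x-y))$.

Let $\Phi$ be the convolution of $\operatorname{sign}G$ with the centered Gaussian density of covariance $(10J)^{-2}I_d$. Then $|\Phi|\le1$ and $|\nabla\Phi|\le10J$. Since $|\xi|^2\le2J^2$,
$$
\mathbb E[G(x)\Phi(x)]\ge\sqrt{2/\pi}\;e^{-4\pi^2/100}>1/2.\tag{5.2}
$$

Draw $\zeta$ uniformly in $[-1,1]$, let $c_1=\min(1/4,L/20)$, and set
$$
\tilde F=\max\{(\Phi-\zeta)/J,\ x_1-w-2/J\},\qquad F=c_1\langle\tilde F\rangle^\beta.
$$
Then $|F|\le1/4$, and $F$ is $L$-Hölder for the Euclidean norm. The maximum is attained by its first term on $S$, and by its second term when $x_1\ge w+4/J$.

Apply Lemma A.1 to the image of $\mu|_{\{x_1\le5w\}}$ under $\Phi$. With probability at least $1-1/256$, for all $u\in(0,1]$,
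$$
\mu(|\tilde F|\le u)\le2u+Cw(Ju)^{\alpha\beta}\le Cu^{\alpha\beta}.
$$
On this event, $|F|$ has margin $(\alpha,C_*)$.

The function $F$ differs from the deterministic function $c_1(x_1-w-2/J)_+^\beta$ by at most $CJ^{-\beta}$, and only on $\{x_1\le5w\}$. So the mutual information $I$ between $(\gamma_\xi)$ and a sample of size $n$ is at most $CnwJ^{-2\beta}$. For $\lambda$ large enough, depending only on $\beta$, this is at most $N/32$.

Let $X$ be uniform on $S$ and independent of everything else. For a fixed $h$ with values in $\{0,1\}$, the average of $G\cdot(2h-1)$ over $S$ is a centered Gaussian variable. Its variance is at most $1/N$ by Bessel's inequality. The mutual information bound for sub-Gaussian variables [24] therefore gives, for every classifier $\hat h$,
$$
\mathbb E[G(X)(2\hat h(X)-1)]\le\sqrt{2I/N}\le1/4.
$$
On the other hand, averaging over $\zeta$ and using (5.2) gives $\mathbb E[G(X)\operatorname{sign}F(X)]\ge1/2$. By the Cauchy–Schwarz inequality, $\hat h$ misclassifies $X$ with probability at least $1/64$.

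Discard the event that the margin condition fails and the event $|\Phi(X)-\zeta|\le1/256$. Each has probability at most $1/256$. We conclude that
$$
\mathcal E_n(\alpha,C_*)\ge\frac{c_1w}{128}(256J)^{-\beta}\ge c\,\varepsilon_n^{1+\alpha}.\qquad∎
$$

## Appendix: Technical lemmas

**Lemma A.1.** *Let $\nu$ be a finite measure on $\mathbb R$, let $\theta\in(0,1)$, and let $\zeta$ be uniform on an interval of length at least $1/2$. With probability at least $1-\theta$,*
$$
\nu([\zeta-u,\zeta+u])\le12\,\theta^{-1}\nu(\mathbb R)\min(u,1)\qquad\text{for all }u>0.
$$

*Proof.* By the Hardy–Littlewood inequality, the set of $t$ such that $\sup_u\nu([t-u,t+u])/(2u)>\lambda$ has Lebesgue measure at most $3\nu(\mathbb R)/\lambda$. Take $\lambda=6\nu(\mathbb R)/\theta$. For $u\ge1$, or if $\nu=0$, the claim is trivial. ∎

**Lemma A.2.** *Consider a collection of pairs, each formed by a machine with binary rewards and a number $r$. Suppose that for every finitely supported prior on this collection, some policy satisfies $\mathbb E[R_n-r]\le0$. Then a single policy satisfies $R_n\le r$ for every pair.*

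*Proof.* Describe a policy by the probabilities $w_t(x_{1:t},a_{1:t},y_{1:t-1})$ that it pulls the arms $a_{1:t}$ when it is fed the covariates $x_{1:t}$ and rewards $y_{1:t-1}$. They satisfy $w_0=1$, $w_t\ge0$ and $\sum_{a_t}w_t=w_{t-1}$. Conversely, any such array defines a policy through the ratios $w_t/w_{t-1}$.

These arrays form a closed, bounded, convex subset of a finite product of spaces $L^2(\mu^{\otimes t})$. This set is weakly compact. Since $dP_X/d\mu$ is bounded, the regret on each machine is a continuous linear functional of the array.

The minimax theorem [6] applies to a function on the product of a compact convex set and a convex set that is affine in each argument and continuous in the first; see also [7]. It gives
$$
\min_w\ \sup_{\rm priors}\mathbb E[R_n-r]=\sup_{\rm priors}\ \min_w\mathbb E[R_n-r]\le0.\qquad∎
$$

## References

[1] Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.

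[2] Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

[3] Bubeck, S., Dekel, O., Koren, T. and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.

[4] Bubeck, S., Perchet, V. and Rigollet, P. (2013). Bounded regret in stochastic multi-armed bandits. *COLT*.

[5] Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes 56.

[6] Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39.

[7] Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

[8] Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.

[9] Foster, D. J., Rakhlin, A., Simchi-Levi, D. and Xu, Y. (2021). Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. *COLT*.

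[10] Gilmer, J. (2022). A constant lower bound for the union-closed sets conjecture. arXiv:2211.09055.

[11] Goldenshluger, A. and Zeevi, A. (2013). A linear response bandit problem. *Stoch. Syst.* 3.

[12] Helmbold, D. P., Littlestone, N. and Long, P. M. (2000). Apple tasting. *Inform. and Comput.* 161.

[13] Hu, Y., Kallus, N. and Mao, X. (2022). Smooth contextual bandits: bridging the parametric and nondifferentiable regret regimes. *Oper. Res.* 70.

[14] Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. in Appl. Math.* 6.

[15] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge Univ. Press.

[16] Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* 27.

[17] Perchet, V. and Rigollet, P. (2013). The multi-armed bandit problem with covariates. *Ann. Statist.* 41, 693–721.

[18] Reeve, H. W. J., Mellor, J. and Brown, G. (2018). The $k$-nearest neighbour UCB algorithm for multi-armed bandits with covariates. *ALT*.

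[19] Rigollet, P. and Zeevi, A. (2010). Nonparametric bandits with covariates. *COLT*.

[20] Robbins, H. (1952). Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.* 58.

[21] Simchi-Levi, D. and Xu, Y. (2022). Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.* 47.

[22] Slivkins, A. (2014). Contextual bandits with similarity information. *J. Mach. Learn. Res.* 15.

[23] Woodroofe, M. (1979). A one-armed bandit problem with a concomitant variable. *J. Amer. Statist. Assoc.* 74.

[24] Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

[25] Yang, Y. and Zhu, D. (2002). Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Ann. Statist.* 30.
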